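# Softmax Attention with Decision Feedback is a Provably Optimal In-context Estimator from Finitely Many Pilots

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained single-layer softmax attention transformer is known to recover the posterior of a transmitted constant-modulus symbol when its prompt contains infinitely many pilots. We ask whether it can label that prompt itself. We prove that it can, at every signal-to-noise ratio and with no change to its weights. After $k$ pilots, a simple feedback rule makes its output converge to the exact posterior with probability at least $1-Ce^{-c\sqrt{\log k}}$. If the soft outputs are fed back unmodified, the long-run error is $e^{-\Theta(\sqrt{\log k})}$. Further pilots remove this floor if and only if the reciprocals of their positions have a divergent sum. The trained weight is critical for this behavior: when it is multiplied by any factor in $[0,1)$, the output eventually ceases to depend on the received signal. The reason is that attention at the trained weight performs one step of stochastic localization, under which the posterior is a martingale.

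## 1 INTRODUCTION

A transformer can serve as a wireless receiver. Given a prompt of received signals labelled by pilot symbols, it estimates the symbol behind a new signal. Kunde et al. (2025) call this *in-context estimation* (ICE). For a fixed channel, Gaussian noise of covariance $\Sigma_z$, and a constant-modulus constellation, they prove that a single-layer softmax attention transformer (SAT) suffices. The weight $W=\Sigma_z^{-1}$ minimizes the limiting training loss, and with this weight the output tends to the true posterior as the number of pilots grows.

Pilots carry no data, whereas detected symbols cost nothing. Fan et al. (2024, 2025) therefore append a transformer's decisions to its prompt, and they report experimental gains for multi-layer models. To our knowledge, the long-run behavior of this loop has not been determined for any softmax attention receiver. Recent finite-prompt bounds (Boursier and Boyer, 2026; Bohbot et al., 2026; Yang, 2026) start from independent tokens, while here every label depends on the entire past. Appendix A discusses this literature further. We study the following question.

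> *Can the trained SAT write its own infinite prompt? That is, if it labels every signal after the first few with its own output, can it still reach the true posterior?*

One would expect not. Each output is an average of earlier labels, the averaging kernel never narrows, and the pilots become a vanishing fraction of the prompt. Repeated averaging usually ends in a constant.

The trained SAT avoids this because of an exact identity. Follow the attention weights from a query to a token, from that token to an earlier one, and so on. With an infinite prompt, this path is a Gaussian random walk whose drift is a constellation point drawn from the posterior of the query. The walk therefore reaches a region where the label is unambiguous, and it reaches each such region with the correct probability. In a prompt of length $n$, however, the path meets the edge of the sample after about $\sqrt{\log n}$ steps and needs about $\log n$ steps to return to the pilots. The main difficulty is to control it at the edge, where the infinite-prompt approximation fails.

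We establish the following results.

- **Finitely many pilots suffice.** Feeding back the soft output, mixed with a vanishing amount of the hard decision, gives the exact posterior with high probability (Theorem 6). The rule does not depend on the channel.
- **Soft feedback has an exact pilot requirement.** With $k$ initial pilots its error floor is $e^{-\Theta(\sqrt{\log k})}$ (Theorem 7). With a general pilot set $P$, its error vanishes if and only if $\sum_{n\in P}1/(n+1)=\infty$ (Theorem 8).
- **Hard decisions are stable at high SNR.** Their error rate stays below eight times the union–Bhattacharyya bound for a known channel, up to a term that vanishes with $k$ (Theorem 9).
- **The trained weight is critical.** With pilots of density zero, the first two schemes collapse at $W=\beta\Sigma_z^{-1}$ for every $0\le\beta<1$ (Theorem 10).

## 2 PROBLEM FORMULATION: IN-CONTEXT ESTIMATION WITH FEEDBACK

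**Notation.** We write $[n]=\{0,\dots,n-1\}$, $e_i$ for a standard basis vector, and $|\cdot|$ for the Euclidean norm. The vector $Z$ is standard Gaussian in $\mathbb R^D$. Throughout,
$$R_n=\sqrt{2\log(n+1)}.$$

In the model of Kunde et al., the signal at $d$ antennas is $Hx_{s_n}$ plus noise, viewed in $\mathbb R^D$ with $D=2d$. The constellation points $x_i$ are unit vectors, and $H^T\Sigma_z^{-1}H$ is a multiple of the identity. We condition on $H\ne0$ and multiply the signals by $\Sigma_z^{-1/2}$. With $\mu_i=\Sigma_z^{-1/2}Hx_i$, this gives the following assumption, which is all that we use.

**Assumption 1.** The received signals are $y_n=\mu_{s_n}+z_n$, $n\ge0$. The points $\mu_0,\dots,\mu_{S-1}$, $S\ge2$, are distinct and have a common norm $r>0$. The symbols $s_n\sim\rho$ and the noises $z_n\sim\mathcal N(0,I_D)$ are all independent, and every $\rho_i$ is positive.

In these coordinates the weight $W$ becomes $B=\Sigma_z^{1/2}W\Sigma_z^{1/2}$, so the trained weight is $B=I$. The posterior for a known channel is $p=(p_i)_{i\in[S]}$, where
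$$p_i(y)=\frac{\rho_ie^{\mu_i\cdot y}}{h(y)},\qquad h(y)=\sum_j\rho_je^{\mu_j\cdot y}.$$

**Definition 2. (SAT with feedback)** Fix a set $P$ of pilot positions with $0\in P$, and numbers $\epsilon_n\in[0,1]$. At time $n\ge1$, the output for a query $y$ is
$$f_n(y)=\sum_{m<n}a_n(y,m)\,v_m,\qquad a_n(y,m)=\frac{\exp(y^TBy_m)}{\sum_{l<n}\exp(y^TBy_l)}.$$
The decision is $\hat s_n=\arg\max_if_{n,i}(y_n)$, with a fixed rule for ties. The label stored with $y_n$ is
$$v_n=\begin{cases}e_{s_n},&n\in P,\\(1-\epsilon_n)f_n(y_n)+\epsilon_ne_{\hat s_n},&n\notin P.\end{cases}$$
Feedback is *soft* if $\epsilon_n\equiv0$ and *hard* if $\epsilon_n\equiv1$.

When every position is a pilot, this is the estimator of Kunde et al.

**Measure of performance:** We use
$$\mathcal E_n=\mathbb E\|f_n(y_n)-p(y_n)\|_1.$$
This also bounds the excess of $\mathbb P[\hat s_n\ne s_n]$ over the smallest error rate achievable with a known channel.

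The positive constants $c,C$ may change from line to line. They, and the threshold implicit in "for large $k$", depend only on $D$, $\rho$ and the points $\mu_i$.

## 3 FEEDBACK WITH A SINGLE LAYER SOFTMAX ATTENTION TRANSFORMER

We begin with the operator that the trained SAT applies to the labels of an infinite prompt. Put
$$X_m(y)=\frac{e^{y\cdot y_m-|y|^2/2}}{h(y)}=\frac{p_{s_m}(y)}{\rho_{s_m}}\,e^{|z_m|^2/2-|y-z_m|^2/2},\qquad T\varphi(y)=\mathbb E[X_0(y)\varphi(y_0)].\tag{1}$$

**Lemma 1.** *For nonnegative measurable $\psi$ and $\varphi$, and integers $L\ge1$,*
$$\mathbb E[X_0(y)\psi(s_0,z_0)]=\sum_ip_i(y)\,\mathbb E\psi(i,y+Z),\tag{2}$$
$$T^L\varphi(y)=\sum_ip_i(y)\,\mathbb E\varphi(y+L\mu_i+\sqrt L\,Z).\tag{3}$$
*For $b\in\mathbb R^D$, the function $e^{b\cdot y}/h(y)$ is an eigenfunction of $T$ with eigenvalue $e^{(|b|^2-r^2)/2}$. In particular, $Tp=p$.*

*Proof.* The density of $\mathcal N(y,I)$ relative to $\mathcal N(0,I)$ is $e^{y\cdot z-|y|^2/2}$, which gives (2). A second Gaussian shift, together with $|\mu_i|=r$, gives
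$$h(y)\,T\varphi(y)=e^{-r^2/2}\,\mathbb E[(h\varphi)(y+Z)].$$
This identity yields the eigenfunctions. Iterating it $L$ times and expanding $h$ yields (3). $\square$

The walk in (3) adds up independent observations of one hidden symbol. It is stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022) observed at integer times.

We next define its finite-prompt counterpart. Fix the *tokens* $(s_m,z_m)_{m\ge0}$. The *lineage* of a state $(n,y)$ is the Markov chain $(N_l,Y_l)_{l\ge0}$ started at $(n,y)$ that moves from $(n',y')$ to $(m,y_m)$ with probability $a_{n'}(y',m)$. It stops at index $0$. We write $\mathbf Q_{n,y}$ for both its probability and its expectation, given the tokens.

Set $\eta_m=1$ for $m\in P$ and $\eta_m=\epsilon_m$ otherwise, and define
$$q_{n,K}(y)=\mathbf Q_{n,y}\prod_{l\ge1:\,N_l\ge K}(1-\eta_{N_l}).$$
For soft feedback, this is the probability that the lineage misses every pilot in $[K,n)$.

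**Lemma 2.** *Fix $(n,y)$ and average over the tokens. Then the lineage visits the indices $m<n$ independently, with probabilities $1/(m+1)$. Consequently,*
$$\mathbb E\,q_{n,K}(y)=\prod_{K\le m<n}\Big(1-\frac{\eta_m}{m+1}\Big).\tag{4}$$

*Proof.* The probability that the lineage begins with $n=n_0>\dots>n_l$ is the mean of a product of attention weights. Permuting the tokens below $n_{l-1}$ changes only the last numerator in this product. The probability is therefore the same for every $n_l\in[n_{l-1}]$, so each index is uniform below the previous one. The set of visited indices in $\{1,\dots,n-1\}$ then equals a given set $A$ with probability $n^{-1}\prod_{m\in A}m^{-1}$. This is the stated product law. $\square$

The next three lemmas are proved in Appendix B. The first contains the analysis at the edge of the sample.

**Lemma 3.** *Let $B=I$. For large $k$ there is an event $E_k$, with $\mathbb P(E_k)\ge1-Ce^{-cR_k}$, on which the following hold for all $n\ge K\ge k$ and $|y|\le cR_n$.*

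*(i) For soft feedback with any given pilot set,*
$$\|f_n(y)-p(y)\|_1\le Ce^{-cR_K}+2q_{n,K}(y).$$
*The last term can be omitted if $[K]\subset P$.*

*(ii) If $P=[k]$ and $c\ge\epsilon_k\ge\epsilon_{k+1}\ge\cdots$, then*
$$\|f_n(y)-p(y)\|_1\le Ce^{-cR_K}+2q_{n,K}(y)+C\epsilon_KR_n.$$

**Lemma 4.** *Let $B$ be arbitrary, let $P$ have density zero, and let $\epsilon_n\to0$. Write $T_B\varphi(y)=(T\varphi)(B^Ty)$. Define $\varphi_0^{(L)}=\rho$ for all $L$, and for $n\ge1$,*
$$\varphi_n^{(0)}=f_n,\qquad\varphi_n^{(L+1)}=\frac1n\sum_{m<n}\varphi_m^{(L)}.$$
*Almost surely, the functions $f_n$ are equicontinuous on compact sets, and $f_n-T_B^L\varphi_n^{(L)}\to0$ pointwise for every $L$.*

**Lemma 5.** *Let $B=I$ and use soft feedback. If $k$ is large and $\sum_{m\in P,\,m\ge k}1/(m+1)\le1/8$, then*
$$\liminf_{n\to\infty}\mathcal E_n\ge\frac{|P\cap[k]|}{k}\,e^{-CR_k}.$$

We can now answer the question of the introduction.

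**Theorem 6. (Optimality with finitely many pilots)** *Let $B=I$, $P=[k]$ and $\epsilon_n=(\log n)^{-3/4}$ for $n\ge k$. For large $k$, with probability at least $1-Ce^{-c\sqrt{\log k}}$,*
$$\lim_{n\to\infty}f_n=p\quad\text{uniformly on compact sets.}$$

*Proof.* For $t=2^j\le n<2t$ and large $j$, apply Lemma 3(ii) with $K=\lceil\sqrt t\,\rceil$. Its first and third terms are $O((\log n)^{-1/4})$.

Conditioning on the first step of the lineage gives $q_{n,K}(y)=\sum_{m<n}a_n(y,m)b_m$, where the numbers $b_m\ge0$ depend on $K$ but not on $(n,y)$. Hence
$$\max_{t\le n<2t}q_{n,K}(y)\le q_{2t,K}(y)\,\frac{\sum_{m<2t}e^{y\cdot y_m}}{\sum_{m<t}e^{y\cdot y_m}}.$$
For fixed $y$, the ratio tends to $2$ almost surely. By (4), $\mathbb Eq_{2t,K}(y)\le e^{-cj^{1/4}}$, which is summable in $j$. Thus, almost surely on $E_k$, we have $f_n(y)\to p(y)$ for all rational $y$. The equicontinuity in Lemma 4 completes the proof. $\square$

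The feedback rule does not involve $H$. By dominated convergence, its success probability tends to one as $k\to\infty$ under any channel prior with no atom at zero, including Rayleigh fading. The small admixture of hard decisions cannot be dropped, as the next result shows.

**Theorem 7. (Error floor of soft feedback)** *Let $B=I$ and $P=[k]$, and use soft feedback. For large $k$,*
$$e^{-C\sqrt{\log k}}\le\liminf_{n\to\infty}\mathcal E_n\le\sup_{n\ge k}\mathcal E_n\le Ce^{-c\sqrt{\log k}}.$$

*Proof.* The upper bound follows from Lemma 3(i) with $K=k$, since $\mathbb P(|y_n|>cR_n)\le Ce^{-cR_n}$. The lower bound is Lemma 5. $\square$

Soft feedback thus retains the information in the pilots forever, although its floor decreases more slowly than any power of $k$. We can say exactly which pilot patterns remove the floor.

**Theorem 8. (Characterization of sufficient pilot sets)** *Let $B=I$ and use soft feedback. Then*
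$$\lim_{n\to\infty}\mathcal E_n=0\quad\Longleftrightarrow\quad\sum_{n\in P}\frac1{n+1}=\infty.$$

*Proof.* The function $q_{n,k}$ is independent of $y_n$. Lemma 3(i) and (4) therefore give, for every large $k$ and all $n\ge k$,
$$\mathcal E_n\le Ce^{-cR_k}+2\prod_{m\in P\cap[k,n)}\frac m{m+1}.$$
If the series diverges, let $n\to\infty$ and then $k\to\infty$. If it converges, Lemma 5 applies for some $k$, and its bound is positive because $0\in P$. $\square$

For example, pilots at the primes suffice and pilots at the squares do not. The criterion is the same for every SNR, every number of antennas, and every constant-modulus constellation.

We turn to hard decisions, the rule used by Fan et al.

**Theorem 9. (Stability of hard decisions)** *There is $r_0$, depending only on the normalized points $\mu_i/r$, with the following property. Let $r\ge r_0$, $B=I$ and $P=[k]$, and use hard feedback. For large $k$,*
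$$\sup_{n\ge k}\mathbb P[\hat s_n\ne s_n]\le8\sum_i\sum_{j\ne i}\sqrt{\rho_i\rho_j}\,e^{-|\mu_i-\mu_j|^2/8}+Ce^{-c\sqrt{\log k}}.$$

The double sum is the union–Bhattacharyya bound for a receiver that knows the channel. The proof is in Appendix B.7.

Finally, we show that the trained weight cannot be reduced.

**Theorem 10. (Collapse below the trained weight)** *Let $B$ have spectral radius less than one, let $P$ have density zero, and let $\epsilon_n\to0$. Almost surely, $f_n(y)-f_n(0)\to0$ uniformly on compact sets. Moreover,*
$$\liminf_{n\to\infty}\mathbb E[-\log f_{n,s_n}(y_n)]\ge-\sum_i\rho_i\log\rho_i.$$

*Proof.* We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Suppose a Markov kernel $M$ satisfies $MV\le bV+b'$ for a finite function $V\ge0$ and constants $b<1$, $b'<\infty$. Suppose also that, uniformly over each sublevel set of $V$, the laws $M(y,\cdot)$ dominate a positive multiple of one probability measure. Then $M^L(y,\cdot)$ converges in total variation to a law that does not depend on $y$.

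By (2), the kernel $T_B$ sends $y$ to $B^Ty+\mu_i+Z$ for a random $i$. Take for $V$ a norm in which $B^T$ is a strict contraction. The first condition holds, and the Gaussian noise gives the second. By Lemma 4,
$$\limsup_n\|f_n(y)-f_n(0)\|_1\le2\,d_{\rm TV}\big(T_B^L(y,\cdot),T_B^L(0,\cdot)\big).$$
Let $L\to\infty$ and use equicontinuity to obtain the first claim.

It follows that $f_n(y_n)-f_n(0)\to0$ in probability, and $f_n(0)$ is independent of $s_n$. For $t>0$, Gibbs' inequality then gives
$$\liminf_n\mathbb E[-\log(f_{n,s_n}(y_n)+t)]\ge-\sum_i\rho_i\log\rho_i-\log(1+St).$$
Removing $t$ from the left side only increases it. Now let $t\to0$. $\square$

Thus the receiver of Theorem 6, run at $W=0.99\,\Sigma_z^{-1}$, is asymptotically no better in cross-entropy than a receiver that ignores the signal.

## 4 CONCLUSION

A single trained softmax attention layer needs only finitely many pilots to reach the true posterior with high probability, because it can label the rest of its prompt itself. The weight selected by training makes the posterior invariant under attention, and the same weight lies at the boundary of collapse.

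These results describe what one fixed layer can compute. The rates we prove are slow, and we do not claim an advantage over data-aided channel estimation. Hard feedback at low SNR and weights larger than the trained one remain open.

## A Additional Related Work

### A.1 Attention with long prompts

The Gaussian tilt (2) is standard. It underlies the limit found by Kunde et al. and the formula of Gabet et al. (2026) for attention on Gaussian mixtures. Gabet et al. also iterate a deterministic denoising map on the query and find a clustering transition in the SNR. Here the signals stay fixed, the labels evolve, and the transition is in the weight.

Boursier and Boyer (2026) and Bohbot et al. (2026) bound the distance between finite-prompt and infinite-prompt attention. Yang (2026) obtains sharp exponents for one Gaussian layer and describes the saturation of its output at radius $\sqrt{2\log n}$. This saturation is the freezing of the random energy model (Derrida, 1981). Our problem requires following an unbounded number of attention steps at that radius, all within the same sample.

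### A.2 Label propagation and self-training

Expressing propagated labels as absorption probabilities is an idea used by Zhu et al. (2003). Nadler et al. (2009) show that graph Laplacian methods can degenerate to a constant when the labels are fixed and the unlabelled sample grows. Theorem 10 is a result of that kind.

Cholaquidis et al. (2018) prove consistency of a sequential self-labelling classifier, using a shrinking bandwidth and a condition that the classes be separated by a valley of the density. Theorem 6 uses a fixed kernel, allows arbitrarily strong overlap between classes, and recovers the whole posterior. Aldous (2018) studies lines of descent when each new point copies the color of its nearest predecessor. The index law in Lemma 2 is the classical ancestral law of a uniform random recursive tree (Devroye, 1988).

## B Proofs of the theoretical results

Except in the proof of Lemma 4, we take $B=I$. Throughout, $k$ is large.

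### B.1 Constants and regions

Put $u_i=\mu_i/r$ and
$$\kappa=\tfrac1{10}\min_{i\ne j}|u_i-u_j|\le\tfrac15,\qquad\gamma=\frac{r\kappa}2,\qquad\Delta=r\kappa^2,\qquad\lambda=r\Big(1-\frac{\kappa^2}{24}\Big).$$
Choose $0<\delta\le\min\{1/4,\gamma\kappa/4\}$ so small that
$$\theta:=\frac{\max\{e^{-\gamma^2/2},\,e^{(\lambda^2-r^2)/2}\}}{1-\delta}<1.$$
Then set
$$\alpha=\theta^{-1/2},\qquad\omega=\frac15\min\Big\{\frac{\delta}{4D+8},\frac\Delta{60}\Big\},\qquad\chi_n=e^{-3\omega R_n}.$$

A state $(n,y)$ is *admissible* if $n\ge k$ and $|y|\le R_n+r+1$. The *interior* and the nested *wells* are
$$\mathcal I=\{(n,y):|y|\le(1-\kappa/2)R_n\},\qquad\mathcal W_i^j=\{(n,y):|y-R_nu_i|\le j\kappa R_n\},\quad1\le j\le4.$$
We say that token $m$ lies in one of these sets if $(m,y_m)$ does.

For $(n,y)\in\mathcal W_i^4$ and $i'\ne i$,
$$(\mu_i-\mu_{i'})\cdot y\ge rR_n|u_i-u_{i'}|\big(\tfrac12|u_i-u_{i'}|-4\kappa\big)\ge10\Delta R_n.$$
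Hence
$$1-p_i(y)\le Ce^{-10\Delta R_n}\quad\text{on }\mathcal W_i^4.\tag{5}$$

Write $\Psi_t(y)=\mathbb P(|y+Z|\le t)$. If $n\ge k$ and $|y|\le R_n+r+2$, the ball of radius $R_n-\delta$ about the origin contains a unit ball whose center is within $r+4$ of $y$. Thus
$$\Psi_{R_n-\delta}(y)\ge c\quad\text{for such }(n,y).\tag{6}$$

We will sum over dyadic blocks using, for fixed $b>0$,
$$\sum_{j\ge0}e^{-2bR_{2^jK}}\le e^{-bR_K}\sum_{j\ge0}e^{-b\sqrt{2j\log2}}\le C_be^{-bR_K}.\tag{7}$$

Finally, define the ideal labels $w_m=e_{s_m}$ for $m\in P$ and $w_m=p(y_m)$ otherwise. Their residual is
$$\xi_n(y)=\sum_{m<n}a_n(y,m)w_m-p(y).$$
Lemma 1 gives $\mathbb E[X_m(y)w_m]=p(y)$ for both kinds of token.

### B.2 A good event

**Lemma 11.** *There is an event $G_k$, with $\mathbb P(G_k)\ge1-Ce^{-cR_k}$, on which the following hold for all $n\ge k$.*

*(a) $|z_m|\le R_n+\delta$ for all $m\le n$.*

*(b) $\frac1n\sum_{m<n}e^{|z_m|^2/2}\le e^{\omega R_n}$.*

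*(c) $\frac1n\sum_{m<n,\,s_m=i}X_m(y)\ge(1-\delta)p_i(y)\Psi_{R_n-\delta}(y)$ for all $i$ and $|y|\le R_n+r+2$.*

*(d) $\|\xi_n(y)\|_1\le\chi_n$ whenever $(n,y)\in\mathcal I$.*

*Proof.* Consider a block $t\le n<2t$ with $t=2^jk$, and put $R=R_t$. Then $R_{2t}-R\le\delta/2$. By (7), it suffices to bound the probability of failure in this block by $Ce^{-cR}$.

A union bound gives $\mathbb P(\max_{m<2t}|z_m|>R+\delta)\le CR^De^{-\delta R}$, which proves (a). Given this, (b) follows from Markov's inequality and
$$\mathbb E\big[e^{|Z|^2/2}\mathbf 1\{|Z|\le R+1\}\big]\le CR^D.\tag{8}$$

For (c) and (d), put
$$\zeta_m(y)=e^{y\cdot z_m-|y|^2/2}\,\mathbf 1\{|z_m|\le R-\delta/2\},\qquad\vartheta=e^{-\delta R/(4D+8)}.$$
We have $0\le\zeta_m\le Cte^{-\delta R/2}$ and $\mathbb E\zeta_m(y)=\Psi_{R-\delta/2}(y)\le1$. Let $\psi_m$ be either $\mathbf 1\{s_m=i\}$ or $\mathbf 1\{s_m=i\}w_{m,i'}$, for fixed $i,i'$. Kolmogorov's maximal inequality gives
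$$\mathbb P\Big(\max_{n\le2t}\Big|\sum_{m<n}\big(\psi_m\zeta_m(y)-\mathbb E\psi_m\zeta_m(y)\big)\Big|>t\vartheta\Big)\le C\vartheta^{-2}e^{-\delta R/2}.$$

Apply this on a $(\vartheta/R)$-net of $\{|y|\le2R\}$ with at most $(CR^2/\vartheta)^D$ points. The total probability of failure is at most $CR^{2D}e^{-\delta R/4}$. Moving $y$ to a nearest net point multiplies every $\zeta_m$ by a factor in $[e^{-3\vartheta},e^{3\vartheta}]$. So, outside the failure event,
$$\Big|\frac1n\sum_{m<n}\big(\psi_m\zeta_m(y)-\mathbb E\psi_m\zeta_m(y)\big)\Big|\le C\vartheta\qquad(t\le n<2t,\ |y|\le2R).\tag{9}$$
By (1), the left side of (c) is now at least $p_i(y)(\Psi_{R-\delta/2}(y)-C\vartheta)$. Since $R-\delta/2\ge R_n-\delta$, (c) follows from (6).

Now let $(n,y)\in\mathcal I$. Every token removed by the truncation in $\zeta_m$ has $|y-z_m|\ge\kappa R_n/2-1$. Dropping the truncation changes the empirical mean in (9) by at most $e^{\omega R_n-(\kappa R_n/2-1)^2/2}$, by (b). It changes the expectations by at most $\mathbb P(|Z|\ge\kappa R_n/2-1)$. Both quantities are at most $\vartheta$, so
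$$\frac1n\sum_{m<n}X_m(y)w_m=p(y)+O(\vartheta).$$
Summing the coordinates gives $\frac1n\sum_{m<n}X_m(y)=1+O(\vartheta)$. Dividing proves (d), because $\vartheta\le e^{-5\omega R}$. $\square$

On $G_k$, every token $n\ge k$ is admissible. We record three further consequences, each valid on $G_k$ at every admissible state $(n,y)$.

**A majorant.** By (a) and (c),
$$a_n(y,m)\le\bar a_n(y,m):=\frac{X_m(y)\,\mathbf 1\{|z_m|\le R_n+\delta\}}{(1-\delta)\,n\,\Psi_{R_n-\delta}(y)}.$$
For fixed $(n,y)$, the majorant depends only on token $m$. By (1) and (6), it always satisfies
$$\bar a_n(y,m)\le\frac Cn\,p_{s_m}(y)\,e^{|z_m|^2/2-|y-z_m|^2/2}\,\mathbf 1\{|z_m|\le R_n+\delta\}.\tag{10}$$

**Residuals in a well.** If $(n,y)\in\mathcal W_i^3$, then
$$\sum_{m<n,\,s_m\ne i}a_n(y,m)\le\frac{\chi_n}2,\qquad\|\xi_n(y)\|_1\le\chi_n.\tag{11}$$
Indeed, (5), (10) and (b) bound the first sum by $Ce^{(\omega-10\Delta)R_n}$. Similarly, the tokens with $|y_m-y|>\kappa R_n$ have total weight at most $Ce^{\omega R_n-(\kappa R_n-r)^2/2}$. Every remaining token has $s_m=i$ and $(n,y_m)\in\mathcal W_i^4$. By (5), its ideal label is within $Ce^{-10\Delta R_n}$ of $e_i$, and so is $p(y)$.

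**Leaving a dyadic block.** Suppose $k\le t\le n<2t$. Use (c) at time $t$ for the numerator and (b) at time $n$ for the denominator. For every $i$, this gives
$$\sum_{m<t,\,s_m=i}a_n(y,m)\ge c\,p_i(y)\,e^{-\omega R_t}.\tag{12}$$
For $K\ge k$, define
$$A_K(n)=C_1\sum_{j\ge0:\,2^jK\le n}e^{-2\omega R_{2^jK}},$$
where $C_1$ is the reciprocal of the constant in (12). By (7), $0\le A_K\le Ce^{-\omega R_K}\le1/4$. Summing (12) over $i$, with $t=2^jK\le n<2t$, gives
$$\sum_{m<n}a_n(y,m)A_K(m)\le A_K(n)-\chi_n\qquad(n\ge K).\tag{13}$$
Telescoping along the lineage yields
$$\mathbf Q_{n,y}\sum_{l\ge0:\,N_l\ge K}\chi_{N_l}\le Ce^{-\omega R_K}.\tag{14}$$

### B.3 Drift along the lineage

We use finitely many pairs $(F,\Omega)$, each consisting of a Lyapunov function and a region. For $i\in[S]$ and $j\in\{1,2\}$, take
$$F_{ij}(n,y)=\exp\big(\gamma|y-R_nu_i|-\gamma(j+1)\kappa R_n\big),\qquad\Omega=\mathcal W_i^{j+1}\setminus\mathcal W_i^j.$$
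With $du$ the uniform probability measure on the unit sphere, take also
$$F_*(n,y)=\frac{e^{-\Delta R_n/30}}{h(y)}\int e^{\lambda u\cdot y}\,du,\qquad\Omega=\mathcal I.$$
In each case $\log F$ is Lipschitz in $R_n$ and in $y$, with some constant $\Lambda$.

Two bounds on $F_*$ will be needed. First, the definition gives
$$e^{-2r|y|}\le e^{\Delta R_n/30}F_*(n,y)\le e^{2r|y|}.\tag{15}$$
Second,
$$F_*\ge c\quad\text{at admissible states outside }\mathcal I\cup\bigcup_i\mathcal W_i^1.\tag{16}$$
At such a state, $\big||y|/R_n-1\big|\le\kappa/2$, so $y/|y|$ is at distance at least $\kappa/2$ from every $u_i$. This gives $h(y)\le e^{(r-\Delta/8)|y|}$. The cap $u\cdot y\ge(1-\kappa^2/24)|y|$ contributes at least $ce^{(r-\Delta/12)|y|}$ to the integral. Since $|y|\ge0.9R_n$, we obtain $F_*\ge ce^{\Delta|y|/24-\Delta R_n/30}\ge c$.

**Lemma 12.** *For each pair $(F,\Omega)$, let $\tau$ be the first $l\ge1$ such that $N_l<k$ or $(N_l,Y_l)\notin\Omega$. There is an event $E_k\subset G_k$, with $\mathbb P(E_k)\ge1-Ce^{-cR_k}$, on which*
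$$\mathbf Q_{n,y}\big[\alpha^{\tau-1}F(N_\tau,Y_\tau)\big]\le e^{\omega R_n}F(n,y)$$
*for all pairs and all admissible states $(n,y)$, whether or not they lie in $\Omega$.*

*Proof. Step 1: one step of the majorant.* By (2), $n\,\mathbb E[\bar a_n(y,m)F(n,y_m)]$ equals
$$\bar TF(n,y):=\frac{\sum_{i'}p_{i'}(y)\,\mathbb E\big[F(n,y+\mu_{i'}+Z)\mathbf 1\{|y+Z|\le R_n+\delta\}\big]}{(1-\delta)\Psi_{R_n-\delta}(y)}.$$
We claim that $\limsup\bar TF/F\le\theta$ along every sequence of admissible states in $\Omega$ with $n\to\infty$. For $F_*$, this follows from the eigenvalue in Lemma 1, since $\Psi_{R_n-\delta}\to1$ uniformly on $\mathcal I$.

For $F_{ij}$, pass to a subsequence along which $y/R_n\to x$ and $R_n-|y|\to b\in[-r-1,\infty]$. Then $|x|\le1$ and $\kappa\le|x-u_i|\le3\kappa$, so $x\ne0$. Put
$$u=\frac x{|x|},\qquad\nu=\frac{x-u_i}{|x-u_i|}.$$
Expanding $|u_i+(x-u_i)|^2\le1$ gives $\nu\cdot u_i\le-\kappa/2$, and hence $\gamma\nu\cdot\mu_i\le-\gamma^2$. If $b<\infty$, then $|x|=1$ and $\nu\cdot u=|x-u_i|/2\ge\kappa/2$, so that $\gamma\nu\cdot u\ge2\delta$.

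For each fixed vector $z$,
$$|y+z-R_nu_i|-|y-R_nu_i|\to\nu\cdot z,\qquad|y+z|-|y|\to u\cdot z.$$
Also $p_i(y)\to1$ by (5). Let $\Phi$ be the standard normal distribution function. Dominated convergence, with dominating function $e^{\gamma(r+|Z|)}$, gives
$$\frac{\bar TF_{ij}}{F_{ij}}\to\frac{e^{\gamma\nu\cdot\mu_i+\gamma^2/2}}{1-\delta}\cdot\frac{\Phi(b+\delta-\gamma\nu\cdot u)}{\Phi(b-\delta)}\le\frac{e^{-\gamma^2/2}}{1-\delta}\le\theta.$$
This proves the claim.

The change of index has a negligible effect. Since $R_n-R_m\le(R_n^2-R_m^2)/R_n$ for $m<n$,
$$e^{\Lambda(R_n-R_m)}\le\Big(\frac{n+1}{m+1}\Big)^{2\Lambda/R_n},\qquad\text{and hence}\qquad\frac1n\sum_{m<n}e^{\Lambda(R_n-R_m)}\to1.\tag{17}$$
Because $\alpha\theta<1$, we conclude that at all admissible states in $\Omega$,
$$\alpha\sum_{m<n}\mathbb E[\bar a_n(y,m)F(m,y_m)]\le F(n,y).\tag{18}$$

*Step 2: averaging over the tokens.* Define recursively
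$$U_n=\begin{cases}\alpha\sum_{m<n}\bar a_n(y_n,m)U_m,&\text{if token }n\text{ is admissible and lies in }\Omega,\\F(n,y_n),&\text{otherwise.}\end{cases}$$
For $m<n$, the variable $U_m$ is independent of token $n$, and $\bar a_n(y,m)$ depends only on token $m$. Induction using (18) therefore gives
$$\mathbb E[U_n\mid s_n,z_n]\le F(n,y_n).\tag{19}$$
These expectations are not conditioned on $G_k$. On $G_k$, expanding the recursion into paths and using $a\le\bar a$ gives
$$\mathbf Q_{n,y}\big[\alpha^{\tau-1}F(N_\tau,Y_\tau)\big]\le\sum_{m<n}\bar a_n(y,m)U_m.$$

*Step 3: uniformity in the starting state.* Let $t=2^\ell k\le n<2t$. By (17),
$$\frac{F(m,y_m)}{F(n,y)}\le e^{\Lambda(|y-z_m|+r)}\Big(\frac{2t}{m+1}\Big)^{1/2}.$$
The Gaussian factor in (10) absorbs the exponential. Hence
$$\frac{\sum_{m<n}\bar a_n(y,m)U_m}{F(n,y)}\le\frac Ct\sum_{m<2t}\Big(\frac{2t}{m+1}\Big)^{1/2}e^{|z_m|^2/2}\,\mathbf 1\{|z_m|\le R_t+1\}\,\frac{U_m}{F(m,y_m)}.$$
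The right side does not depend on $(n,y)$. By (19) and (8), its mean is at most $CR_t^D$. It therefore exceeds $e^{\omega R_t}$ with probability at most $CR_t^De^{-\omega R_t}$. Remove these events from $G_k$, for all blocks and all pairs, and apply (7). $\square$

### B.4 A barrier around each well

**Lemma 13.** *Work on $E_k$, and fix $K\ge k$, $i\in[S]$ and $j\in\{1,2\}$. Let $d_m\in[0,1]$, $m\ge0$, satisfy $d_m\le\mathbf 1\{s_m\ne i\}$ for $m<K$. Put $\bar d_n=\sum_{m<n}a_n(y_n,m)d_m$. Suppose that every token $n\ge K$ in $\mathcal W_i^{j+1}$ satisfies*
$$d_n\le\bar d_n+\frac{\alpha-1}4\,\mathbf 1\{\bar d_n\ge1/2\}.$$
*Then $\bar d_n\le A_K(n)$ for every token $n\ge K$ in $\mathcal W_i^j$.*

*Proof.* Define $U_n$ and $\bar U_n=\sum_{m<n}a_n(y_n,m)U_m$ by
$$U_n=\begin{cases}0,&n<K,\text{ or token }n\text{ lies in }\mathcal W_i^j,\\1,&n\ge K\text{ and token }n\text{ lies outside }\mathcal W_i^{j+1},\\\alpha\bar U_n,&\text{otherwise.}\end{cases}$$
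We have $F_{ij}\ge1$ outside $\mathcal W_i^{j+1}$, and $F_{ij}\le e^{-\Delta R_n/2}$ on $\mathcal W_i^j$. For a token $n\ge K$ in $\mathcal W_i^j$, Lemma 12 thus gives
$$\bar U_n\le\mathbf Q_{n,y_n}\big[\alpha^{\tau-1}F_{ij}(N_\tau,Y_\tau)\big]\le e^{(\omega-\Delta/2)R_n}\le\chi_n/2.\tag{20}$$

We prove by induction that $d_n\le A_K(n)+U_n$ for $n\ge K$. This is immediate outside $\mathcal W_i^{j+1}$. Inside that set, (11) bounds the contribution of the indices below $K$ to $\bar d_n$ by $\chi_n/2$. The induction hypothesis and (13) then give
$$\bar d_n\le A_K(n)-\chi_n/2+\bar U_n.$$

If token $n$ lies in $\mathcal W_i^j$, then (20) gives $\bar d_n\le A_K(n)\le1/4$. This is the assertion of the lemma, and it implies $d_n\le A_K(n)$.

Otherwise, $\bar d_n\ge1/2$ is possible only if $\bar U_n\ge1/4$. Therefore $d_n\le\bar d_n+(\alpha-1)\bar U_n\le A_K(n)+U_n$, which completes the induction. $\square$

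We apply Lemma 13 in two ways, both on $E_k$.

**Confinement.** Let $d_m$ be the probability that the lineage of token $m$, including its initial state, visits a state outside $\mathcal W_i^2$ with index at least $K$. Then $d_m=0$ for $m<K$, and $d_n=\bar d_n$ for tokens $n\ge K$ in $\mathcal W_i^2$. Taking $j=1$ gives
$$d_n\le Ce^{-\omega R_K}\quad\text{for every token }n\ge K\text{ in }\mathcal W_i^1.\tag{21}$$

**Decisions in a well.** Suppose $P=[k]$ and $\epsilon_n\le(\alpha-1)/4$ for all $n\ge k$. Take $d_m=1-v_{m,i}$, so that $\bar d_n=1-f_{n,i}(y_n)$. Since $\bar d_n<1/2$ forces $\hat s_n=i$, we have $d_n\le\bar d_n+\epsilon_n\mathbf 1\{\bar d_n\ge1/2\}$ for $n\ge k$. Taking $K=k$ and $j=2$ gives
$$\hat s_n=i\quad\text{for every token }n\ge k\text{ in }\mathcal W_i^2.\tag{22}$$

### B.5 Proof of Lemma 3

Work on $E_k$, with $n\ge K\ge k$ and $|y|\le\kappa^2R_n/120$. Write $\mathbf Q=\mathbf Q_{n,y}$, and let $\tau$ be the exit time in Lemma 12 for $\Omega=\mathcal I$. That lemma and (15) give
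$$\mathbf Q\big[\alpha^{\tau-1}F_*(N_\tau,Y_\tau)\big]\le e^{(\omega-\Delta/60)R_n}\le\chi_n.\tag{23}$$
By (15) and Lemma 11(a), $F_*(N_\tau,Y_\tau)\ge e^{-CR_n}$. Jensen's inequality then yields
$$\mathbf Q\,\tau\le CR_n.\tag{24}$$

Say that the lineage *strays* at a step $l\ge\tau$ in either of two cases:

- $(N_\tau,Y_\tau)$ lies in no $\mathcal W_i^1$;
- $(N_\tau,Y_\tau)\in\mathcal W_i^1$ and $(N_l,Y_l)\notin\mathcal W_i^2$.

Let $\sigma\ge1$ be the first step at which the lineage strays or has index below $K$. Straying at an index at least $K$ is controlled by (16) and (23) in the first case, and by (21) in the second. Thus
$$\mathbf Q(N_\sigma\ge K)\le Ce^{-\omega R_K}.\tag{25}$$
Before step $\sigma$, the lineage has index at least $K$ and lies in $\mathcal I$ or in some $\mathcal W_i^2$. Lemma 11(d), (11) and (14) give
$$\mathbf Q\sum_{l<\sigma}\|\xi_{N_l}(Y_l)\|_1\le Ce^{-\omega R_K}.\tag{26}$$

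Now put $J_m=\|v_m-w_m\|_1\le2$. Let $g_m=\epsilon_m\|e_{\hat s_m}-p(y_m)\|_1$ for $m\notin P$, and $g_m=0$ for $m\in P$. The definitions give
$$\|f_n(y)-p(y)\|_1\le\|\xi_n(y)\|_1+\sum_{m<n}a_n(y,m)J_m,$$
$$J_m\le(1-\eta_m)\|f_m(y_m)-p(y_m)\|_1+g_m\qquad(m\ge1).$$
The first inequality holds at every state. Iterating the two up to the bounded stopping time $\sigma$, we obtain
$$\|f_n(y)-p(y)\|_1\le\mathbf Q\Big[\sum_{l<\sigma}\|\xi_{N_l}(Y_l)\|_1+\sum_{1\le l<\sigma}g_{N_l}+J_{N_\sigma}\prod_{1\le l<\sigma}(1-\eta_{N_l})\Big].$$
The first term is bounded by (26). By (25), the last term contributes at most $Ce^{-\omega R_K}+q_{n,K}(y)\max_{m<K}J_m$. The maximum is at most $2$, and it is zero if $[K]\subset P$. For soft feedback every $g_m$ vanishes, which proves (i).

For (ii), require $\epsilon_k\le(\alpha-1)/4$. By (24), the steps with $l<\min(\tau,\sigma)$ contribute at most $C\epsilon_KR_n$ to the middle term. For $\tau\le l<\sigma$, (22) and (5) give $g_{N_l}\le\chi_{N_l}$. These steps contribute at most $Ce^{-\omega R_K}$ by (14). $\square$

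### B.6 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* On the set $|B^Ty|\le M$, each coordinate of $f_n$ has gradient of norm at most
$$2\|B\|\sum_{m<n}a_n(y,m)|y_m|\le2\|B\|\,\frac{\sum_{m<n}|y_m|e^{M|y_m|}}{\sum_{m<n}e^{-M|y_m|}}.$$
By the strong law, this is almost surely bounded in $n$, for every integer $M$. Equicontinuity follows.

Fix $y$. The output $f_n(y)$ is the ratio of $\frac1n\sum_{m<n}X_m(B^Ty)v_m$ to $\frac1n\sum_{m<n}X_m(B^Ty)$, and the denominator tends to one. The summands in the numerator have bounded second moments. The strong law for martingale differences lets us replace them by their conditional means given the earlier tokens. These means are probability vectors, and for $m\notin P$ they equal $T_Bf_m(y)+O(\epsilon_m)$. Since $P$ has density zero and $\epsilon_m\to0$,
$$f_n(y)-T_B\varphi_n^{(1)}(y)\to0\quad\text{almost surely.}\tag{27}$$

The law $T_B(y,\cdot)$ is continuous in $y$ in total variation, so both sequences in (27) are equicontinuous on compact sets. Hence (27) holds almost surely for all $y$ at once.

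Suppose that $f_m-T_B^L\varphi_m^{(L)}\to0$ pointwise. Average over $m<n$, apply $T_B$, and use bounded convergence. Together with (27), this gives the assertion for $L+1$. $\square$

*Proof of Lemma 5.* We first bound $\bar f_n(y):=\mathbb Ef_{n,0}(y)$ from below, uniformly in $y$ and $n\ge2k$. With soft feedback, $f_{n,0}(y)$ is the probability that the first pilot visited after time $n$ is left carries symbol $0$.

For $m<k$, let $\mathcal A_m$ be the event that the lineage misses $P\cap[k,n)$, that its first index below $k$ is $m$, and that $s_m=0$. These events are disjoint. Averaged over the tokens, they have equal probabilities, because the first $k$ tokens are exchangeable.

By Lemma 2, the lineage visits $[k,2k)$ with averaged probability $1-\prod_{m=k}^{2k-1}\frac m{m+1}=\frac12$. It visits $P\cap[k,n)$ with averaged probability at most $1/8$. Also $\mathbb P(G_k^c)\le1/8$. So, with probability at least $1/4$, the event $G_k$ holds and the lineage enters $[k,2k)$ with no pilot visited up to and including its entry.

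From that state, (12) and $p_0(y')\ge\rho_0e^{-2r|y'|}$ show that the next token has index below $k$ and symbol $0$ with probability at least $e^{-CR_k}$. The union of the events $\mathcal A_m$ therefore has averaged probability at least $e^{-CR_k}/4$. Keeping only those with $m\in P$ gives
$$\bar f_n(y)\ge b_*:=\frac{|P\cap[k]|}{4k}\,e^{-CR_k}\qquad(n\ge2k,\ y\in\mathbb R^D).\tag{28}$$

We now convert (28) into an error at typical queries. The hypothesis implies that $P$ has density zero, so Lemma 4 applies. Fix $L$. Let $\bar\varphi_n(y)$ be the mean of coordinate $0$ of $\varphi_n^{(L)}(y)$, and put $b_{n,i}=\mathbb E\bar\varphi_n(L\mu_i+\sqrt LZ)$. Since $\bar\varphi_n$ is an iterated Cesàro mean of the functions $\bar f_m$, (28) gives $\liminf_nb_{n,1}\ge b_*$.

Shifting $\mathcal N(0,LI)$ by $y$ changes it by at most $|y|/\sqrt L$ in total variation. Lemma 4, bounded convergence and (3) therefore give
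$$\limsup_n\Big|\bar f_n(y)-\sum_ib_{n,i}\,p_i(y)\Big|\le\frac{|y|}{\sqrt L}.$$

Let $Y$ have the law of $y_0$. The functions $p_i$ are linearly independent in $L^1$ of this law, because the $\mu_i$ are distinct. Hence $\mathbb E\big|\sum_ib_{n,i}p_i(Y)-p_0(Y)\big|\ge c\,b_{n,1}$. Jensen's inequality gives $\mathcal E_n\ge\mathbb E|\bar f_n(Y)-p_0(Y)|$. By the reverse Fatou lemma,
$$\liminf_n\mathcal E_n\ge c\,b_*-\frac{\mathbb E|Y|}{\sqrt L}.$$
Let $L\to\infty$ and absorb the constant factors into $C$. $\square$

### B.7 Proof of Theorem 9

As $r\to\infty$ with $\kappa$ fixed, $\theta\to0$. Choose $r_0$ so that for $r\ge r_0$,
$$\theta\le\frac1{25},\qquad S\max_{i\ne j}e^{-|\mu_i-\mu_j|^2/8}\le\frac18.$$
Then $\alpha\ge5$, so (22) holds for hard feedback.

Fix $i$ and put $\psi=\sqrt{1-p_i}\le\sum_{j\ne i}\sqrt{p_j/p_i}$. Since $(\mu_j-\mu_i)\cdot\mu_i=-|\mu_j-\mu_i|^2/2$, a Gaussian integral gives
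$$\mathbb E\psi(y+\mu_i+Z)\le\sum_{j\ne i}\sqrt{\frac{p_j(y)}{p_i(y)}}\,e^{-|\mu_i-\mu_j|^2/8}.\tag{29}$$
By (3) and $\psi\le1$, it follows that $T\psi\le\psi^2+\psi/8$. In particular, $T\psi\le\psi/4$ wherever $\psi\le1/8$.

Let $C_2$ be the reciprocal of the constant in (16), and define
$$\Gamma(n,y)=8\psi(y)+C_2F_*(n,y),\qquad\Omega=\{(n,y)\in\mathcal I:n\ge k,\ \psi(y)\le1/8\}.$$
The eigenvalue of $F_*(m,\cdot)$ under $T$ is at most $1/25$. Together with (17), this gives
$$\frac4n\sum_{m<n}T[\Gamma(m,\cdot)](y)\le\Gamma(n,y)\quad\text{on }\Omega.\tag{30}$$
Define
$$U_n=\begin{cases}\mathbf 1\{s_n\ne i\},&n<k,\\\frac4n\sum_{m<n}X_m(y_n)U_m,&(n,y_n)\in\Omega,\\\Gamma(n,y_n),&\text{otherwise.}\end{cases}$$

We claim that $1-v_{n,i}\le U_n$ for all $n$ on $E_k$. This is an equality for pilots. For $n\ge k$, we argue by induction in three cases.

1. If $\psi(y_n)>1/8$, then $U_n\ge1$.
2. If $\psi(y_n)\le1/8$ and the token lies outside $\mathcal I$, then (5) excludes every $\mathcal W_j^1$ with $j\ne i$. Either the token lies in $\mathcal W_i^1$ and $v_{n,i}=1$ by (22), or $U_n\ge1$ by (16).
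3. If the token lies in $\Omega$, then Lemma 11(c) and $\delta\le1/4$ give $a_n(y_n,m)\le2X_m(y_n)/n$. A hard decision satisfies $1-v_{n,i}\le2(1-f_{n,i}(y_n))$, so the induction hypothesis gives the claim.

Next, $\mathbb E[U_n\mid y_n]\le\Gamma(n,y_n)$ for all $n$. For a pilot, the left side is $\psi(y_n)^2$. For other tokens outside $\Omega$, equality holds. On $\Omega$, the bound follows by induction from (30), because $X_m(y)$ is a function of $y_m$ alone.

For $n\ge k$, the variables $U_n$ and $s_n$ are conditionally independent given $y_n$. Using (29) at $y=0$, and then (15), we obtain
$$\mathbb P\big(\{s_n=i,\ \hat s_n\ne i\}\cap E_k\big)\le\rho_i\,\mathbb E\Gamma(n,\mu_i+Z)\le8\sum_{j\ne i}\sqrt{\rho_i\rho_j}\,e^{-|\mu_i-\mu_j|^2/8}+Ce^{-\Delta R_n/30}.$$
Summing over $i$ and adding $\mathbb P(E_k^c)$ completes the proof. $\square$
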